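# Losing fit on the way to the MDL optimum in DFA induction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how much goodness of fit must be given up when a DFA is learned by merging states. Adriaans and Jacobs [2006] constructed a merge that shortens the MDL code and yet raises the randomness deficiency. This leaves open whether a learner can avoid such merges. We take a random sample of $d$ long words from a fixed target DFA whose accepting states lie in closed components, and consider all merge sequences from the prefix tree to the target. We show that:

- The smallest possible peak deficiency is either $(\log_2 e+o(1))d$ or $o(d)$. A condition on the transition graph of the target decides which.
- If each merge may multiply the number of accepted words only by a bounded factor, it is $(\log_2 e+o(1))d$ for every target.
- There is a five-state DFA that, for almost all of its samples, is the unique optimum of a computable MDL code and can be reached by merges that all shorten this code. Every such descent loses at least $1.44$ bits of fit per example on the way.

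We also show that the largest loss in one code-shortening merge on an $n$-state DFA is $n\log_2 n\pm O(n)$ bits. The lower bounds hold for learners with unlimited computing power.

## 1 Introduction: MDL and state merging

A state merging learner starts from the prefix tree of its sample and moves through the quotients of this tree (Dupont et al. [1994]). MDL suggests steering the search by the length of a two-part code. For unrestricted finite-set models, Vereshchagin and Vitányi [2004] proved that a shortest two-part code gives nearly the best fit, as measured by randomness deficiency. Vereshchagin and Shen [2016] survey this theory.

Intermediate models behave less well. Theorem 3.6 of Adriaans and Jacobs [2006] gives specially chosen data and a language-preserving merge for which the code shrinks while the deficiency grows. Adriaans and Vitányi [2009] give further examples, one of them for a computable DFA code, and prove that a sufficiently large drop in code length does improve the fit. These results compare particular pairs of models. They do not exclude that a better order of merges reaches the optimum without losing fit. Neither do the hardness results of Pitt and Warmuth [1993] and Bordais and Neider [2025], which concern running time.

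We pass from one merge to all merge sequences, and from constructed data to almost all samples. Our main result, Theorem 3.5, identifies the targets for which the loss is unavoidable and gives its size with the exact constant.

## 2 Two-part codes and goodness of fit

Logarithms are binary and $\Sigma=\{0,1\}$. A DFA may have undefined transitions, and all its states are reachable. We write $|A|$ for the number of states of $A$. A sample is a set $D\subseteq\Sigma^{\le\ell}$ of $d$ words. Put
$$M(A)=L(A)\cap\Sigma^{\le\ell},\qquad m(A)=|M(A)|,\qquad h(A)=\log\binom{m(A)}{d}.$$
When $D\subseteq L(A)$, the number $h(A)$ is the length of the data-to-model code.

### 2.1 Kolmogorov complexity

$K$ denotes prefix complexity, always with $d$ and $\ell$ as additional conditions. We use three standard facts (Li and Vitányi [1997]):

- Kraft's inequality: $\sum_x2^{-K(x|y)}\le1$.
- $K(x|y)\le K(z|y)+K(x|z)+O(1)$.
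- If a fixed randomized algorithm with input $y$ prints $x$ with probability $p$, then $K(x|y)\le\log(1/p)+O(1)$.

### 2.2 Randomness deficiency

The deficiency can be taken relative to the automaton or to the set it accepts:
$$\delta(D|A)=h(A)-K(D|A),\qquad \delta^\circ(D|A)=h(A)-K(D|M(A)).$$
Clearly $\delta^\circ\le\delta+O(1)$. In the main theorem we prove the lower bounds for $\delta^\circ$ and the upper bounds for $\delta$, so it holds under either convention.

The MDL code length is $h(A)$ plus a model cost. The ideal version is $\Lambda_K(A)=K(A)+h(A)$, and Section 4 treats a computable one. Following Adriaans and Jacobs, a step *violates the MDL-step-conditions* if it raises the deficiency without lengthening the code. We call the rise in deficiency its *loss*.

## 3 The loss of fit in DFA induction

**Definition 3.1** The *prefix tree* $P(D)$ has the prefixes of the words of $D$ as its states, called *nodes*, and accepts exactly $D$. A *quotient* of a DFA is a deterministic automaton obtained by identifying states. A *merge* of two distinct states produces the finest quotient in which they coincide.

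Taking a quotient can only enlarge the language. Any quotient $B$ of $A$ can be reached by repeatedly merging the first pair of states that have the same image in $B$. We call this the *standard chain* from $A$ to $B$.

**Definition 3.2** A *closed component* of a DFA is a strongly connected set of states whose transitions are all defined and stay in the set. A *target* is a DFA in which every state can reach an accepting state and every accepting state lies in a closed component. A target is *forked* if no state that is reached by two different words can reach all closed components.

Every complete, strongly connected DFA with an accepting state is a target that is not forked. The minimal DFA $E$ for $0\Sigma^*0\cup1\Sigma^*1$ is a forked target. It consists of a start state and two closed components of two states each.

Fix a target $T$. The *type* of a word is the state of $T$ to which it leads. We let $d,\ell\to\infty$ with
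$$\log d=o(\ell),\qquad \log\ell=o(d),$$
and draw $D$ uniformly from the $d$-element subsets of $M(T)$. "With high probability" means with probability tending to 1. Implied constants may depend on $T$. We write $\mu=m(T)$.

**Definition 3.3** A *route* is a sequence of merges from $P(D)$ to $T$. Its *height* is the largest deficiency of $D$ in an automaton on it. It is *$R$-gradual* if no merge multiplies $m$ by more than $R$.

**Lemma 3.4** *We have $\mu=\Theta(2^\ell)$. For any fixed words $v$ and $y$ the following hold with high probability.*

*(a) All words of $D$ have length at least $0.9\ell$. No word of length $s=\lceil3\log(d\ell)\rceil$ occurs at two different places in $D$.*

*(b) At most $O(2^{-|v|}d)$ words of $D$ begin with $v$. If the type of $v$ and an accepting state $f$ lie in the same closed component, then $\Omega(2^{-|v|}d)$ words of $D$ begin with $v$ and have type $f$. In particular, $T$ is a quotient of $P(D)$.*

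*(c) Every word of $D$ contains $y$ within each of the position ranges $[0,0.1\ell]$, $[0.1\ell,0.2\ell]$ and $[0.8\ell,0.9\ell]$.*

*(d) For some constant $\gamma>0$, only $O(d^{1-\gamma})$ nodes have a type outside the closed components.*

*(e) Every DFA $A$ with $D\subseteq L(A)\subseteq L(T)$ satisfies $\delta(D|A)\le K(A)+\log d+O(1)$.*

Proof: Let $v$ and $f$ be as in (b). Each extension of $v$ of length $\ell-|T|$ can be continued to $f$ within $|T|$ letters. This gives $\mu=\Theta(2^\ell)$, and (b) follows from the inequality of Hoeffding [1963] for sampling without replacement. Every transition of $T$ lies on a path into a closed component, so $D$ uses all transitions and all accepting states.

An event about one or two sample words is therefore at most a constant times as likely as it is for independent uniform words of $\Sigma^{\le\ell}$. For uniform words, two given factors of length $s$ agree with probability at most $2^{-s}$, even if they overlap. A word is too short, or misses $y$ in a given range, with probability $2^{-\Omega(\ell)}$. Union bounds give (a) and (c).

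Some fixed word drives every state into a closed component or onto an undefined transition. So for some $\beta<1$, the expected number of nodes of depth $n$ counted in (d) is at most $\min(2^n,O(d\beta^n))$. Summing over $n$ and using Markov's inequality gives (d).

Finally, Kraft's inequality gives $K(D)\ge h(T)-\log d$ with probability at least $1-1/d$. Since $h(A)\le h(T)$, this implies (e).

End of proof.

Both ends of a route thus fit the sample: the deficiency is at most $0$ at $P(D)$ and $O(\log d)$ at $T$. The next theorem describes what happens in between.

**Theorem 3.5** *For every target $T$ there is a constant $R_T$ such that, for all fixed $\varepsilon>0$ and $R\ge R_T$, the following hold with high probability.*

1. *Every $R$-gradual route has height at least $(\log e-\varepsilon)d$. If $T$ is forked, this is true of every route.*
2. *Some $R$-gradual route has height at most $(\log e+\varepsilon)d$.*
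3. *If $T$ is not forked, some route has height at most $\varepsilon d$.*

We prove the three parts in turn.

### 3.1 The lower bound

We first show that no quotient that generalizes moderately can fit the sample. The sample turns out to be an almost perfect matching in a hypergraph determined by $M(A)$. We count such matchings by a sequential random choice, an idea used for permanents by Rasmussen [1994] and Radhakrishnan [1997].

**Lemma 3.6** *Let $D$ satisfy Lemma 3.4(a) and let $A$ be any quotient of $P(D)$. With $m=m(A)$ and $b=\lceil4sm/\ell\rceil$,*
$$K(D|M(A))\le d\log\frac md+\log\binom{d+b}{d}+O(1).$$

Proof: In this proof a *factor* is a factor of length $s$ of a word in $M(A)$. At each non-accepting state choose a *default* transition that starts a shortest path to an accepting state. A factor read entirely along default transitions is determined by its first state, so there are at most $|A|$ of these.

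For any other occurrence of a factor, cut the word just after the last non-default transition inside the occurrence, and complete it along default transitions. The result is accepted, is no longer than the original word, and still contains the occurrence. Moreover, the occurrence covers the last non-default transition of the new word. So there are at most $sm$ such factors.

We have $|A|\le1+\sum_{x\in D}|x|$, while $D$ contains $\sum_{x\in D}(|x|-s+1)$ different factors. Hence at most $2sm\le b\ell/2$ factors do not occur in $D$. Each word of $D$ has at least $\ell/2$ factors, and different words of $D$ share none.

Given $M(A)$, perform $d$ rounds of the following experiment. Pick uniformly a factor that occurs in none of the words chosen so far. The *candidates* are the words of $M(A)$ that contain it and share no factor with a chosen word. Choose a candidate uniformly. Abort if a choice is impossible.

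Suppose that $i$ words have been chosen, all from $D$. The next factor belongs to a word of $D$ with probability at least $(d-i)/(d-i+b)$, and that word is then a candidate. The candidate sets of different rounds are disjoint, because the factor picked in one round is forbidden in all later ones. The product of their sizes is therefore at most $(m/d)^d$ in every run. So the experiment produces $D$ with probability at least
$$\Big(\frac dm\Big)^d\ \prod_{i=0}^{d-1}\frac{d-i}{d-i+b}=\Big(\frac dm\Big)^d\binom{d+b}{d}^{-1}.$$

End of proof.

Proof of part 1: Choose a constant $C>1$ with $\log(1-1/C)>-\varepsilon/2$, and let $C'$ be any larger constant. If $Cd\le m\le C'd$, then $b=o(d)$ and $\log\binom{d+b}{d}=o(d)$. Since $\binom md\ge(m-d)^d/d!$, Lemma 3.6 shows that every quotient $A$ of $P(D)$ satisfies
$$Cd\le m(A)\le C'd\quad\Longrightarrow\quad\delta^\circ(D|A)\ge(\log e-\varepsilon)d.\tag{1}$$

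Let $A\to A'$ be the first merge of the route with $m(A')>Cd$. It exists because $\mu/d\to\infty$. If the route is $R$-gradual, then (1) applies to $A'$ with $C'=RC$.

Now let $T$ be forked. As $T$ is a quotient of $A'$, the two merged states have the same type $q$, and $q$ is reached by two different words. Take a closed component $S$ that cannot be reached from $q$. The merge identifies only states whose types are reachable from $q$. An accepting run of $A'$ on a word with type in $S$ meets no such state, so it is also an accepting run of $A$.

Thus the set $G$ of words in $M(A')$ with type in $S$ has at most $Cd$ elements. By Lemma 3.4(b) it contains at least $\kappa d$ words of $D$, for a rational constant $\kappa>0$. The fraction of $d$-subsets of $M(A')$ with this property is at most $2^d(Cd/m(A'))^{\kappa d}$. Since $G$ is computable from $M(A')$,
$$\delta^\circ(D|A')\ge\kappa d\log\frac{m(A')}{Cd}-d-O(1).$$
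For $C'=2^{4/\kappa}C$ this exceeds $2d$ whenever $m(A')>C'd$. In the remaining case (1) applies.

End of proof.

### 3.2 A route that attains the bound

We let every sample word grow into a set of about $\tau$ words and increase $\tau$ slowly. Freeing one final letter at a time would be too coarse, since sets whose sizes differ by a factor two waste a constant number of bits per example. We therefore add small random pieces.

Proof of part 2: Fix a large power of two $r$. In this proof the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $r$. Put $\rho=d/\mu$. Stage $i$ has parameter $\tau_i=2^{i/r}/r$, for $0\le i\le I$, where $I=O(r\ell)$ is the first index with $\rho\tau_I\ge1$. Each estimate below that concerns one stage fails with probability $e^{-\Omega(d/r^2)}$. With high probability they therefore hold at all stages together.

*Blocks and cells.* Divide the words into classes $j=0,\dots,r-1$ by their first $\log r$ letters, putting shorter words in class $0$. At a stage with parameter $\tau$ let $t=\lfloor\log\tau\rfloor$. Let $a_j$ be the integer in $[\ell-t-r,\ell-t-1]$ that is congruent to $j$ modulo $r$. For large $d$ we have $a_j>\log r$.

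The words of $M(T)$ in class $j$ are divided into *blocks*, and the blocks into *cells*. A word shorter than $a_j$ forms a block with one cell. For each $u$ of length $a_j$, the words beginning with $u$ form a block. Its cells, which may be empty, are indexed by $v\in\Sigma^{\le r}$. They are $\{uv\}\cap M(T)$ for $|v|<r$, and $uv\Sigma^*\cap M(T)$ for $|v|=r$.

Put $\sigma_j=2^{\ell-a_j-r+1}$. A cell of class $j$ has at most $1+\sigma_j$ words. If $B$ is the number of blocks, then $B=O(2^\ell/(r\tau))+r$. Hence
$$\sigma_j\le2\tau,\qquad\sum_j\sigma_j\le4\tau,\qquad\rho\tau B=O(d/r).\tag{2}$$
Between consecutive stages at most one class *shifts*. Its $a_j$ then drops by $r$, and its old blocks become cells of the new blocks.

For a block $u$ with $N_u$ words define
$$\theta_u=\min(1,\rho\max(N_u,\tau)),\qquad p_u=\min(1,\rho\tau/\theta_u),\qquad\omega_u=\max(1,\rho N_u).$$
Then $p_uN_u\le\tau\omega_u$. Before stage $I$ we have $p_u=\rho\tau/\theta_u$, and at stage $I$ we have $p_u=1$. Until its class shifts, $p_u$ is multiplied at each stage by a factor in $[1,2^{1/r}]$.

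Let $U$ be the set of blocks that meet $D$. We claim that
$$\sum_{u\in U}\omega_u\le d+d/r,\qquad\sum_{u\in U\text{ of class }j}\omega_u=O(d/r)\quad\text{for each }j.\tag{3}$$
The blocks with $\rho N_u\le1$ contribute at most the number of sample words in them. The other blocks contribute at most the expected number of sample words in all blocks of that kind. Hoeffding's inequality now gives (3).

*The automata.* At stage $0$, and whenever its class shifts, give each cell a fresh independent number $\xi$, uniform in $[0,1]$. A cell of a block $u\in U$ is *active* if it meets $D$ or if $\xi\le p_u$. Let $W_i$ be the union of the cells active at stage $i$.

The *plan* of a block at stage $i$ lists the indices of its active cells at stage $i$ and at each later stage before its class shifts. It does not record earlier stages. The number of possible plans is bounded in terms of $r$. Let $Z_i$ consist of $U$ and the plans of its blocks.

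Label the nodes of class $j$ as follows.

- A node shorter than $a_j$ gets a label of its own.
- A node $uv$ with $|u|=a_j$ and $|v|<r$ gets the label $(j,\text{type of }u,\text{plan of }u,v)$.
- Every longer node is labelled by its type.

The label of a node determines its type, the labels of its children, and its label at the next stage. Identifying nodes with equal labels therefore gives automata $A_i$ such that each term of
$$P(D),\ A_0,\ A_1,\ \dots,\ A_I,\ T$$
is a quotient of the preceding one. Our route joins them by standard chains.

We have $M(A_i)\subseteq W_i$. Indeed, an accepted word shorter than $a_j$ lies in $D$. Any other word of $M(A_i)$ lies in a cell $v$ of a block $u\in U$. Its accepting state (if $|v|<r$), or its transition on the last letter of $v$ (if $|v|=r$), comes from a sample word in cell $v$ of a block with the same plan. That cell is active, and hence so is cell $v$ of $u$.

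*Growth of the language.* We claim that
$$|W_0|\le d+O(d/r),\qquad|W_{i+1}|\le|W_i|+O(d\tau_i/r).\tag{4}$$
A shifting class contains $O(d/r)$ sample words. By (2), its cells that meet $D$ contain $O(d\tau_i/r)$ words outside $D$. All other new words come from cells activated by their numbers $\xi$. Given $D$, their count is bounded by a sum of independent terms of size $O(r\tau_i)$. By (3) and $p_uN_u\le\tau\omega_u$, the mean is $O(d\tau_i/r)$: the shifting class has total weight $O(d/r)$, and elsewhere $p_u$ grows by $O(p_u/r)$. Chernoff's bound gives the second inequality. The first follows in the same way, since cells at stage $0$ hold at most one word.

*Complexity of the sample.* Fix $i<I$ and write $\tau=\tau_i$ and $\zeta=1+1/\tau$. We show that
$$K(D|Z_i,Z_{i+1})\ge d\log\tau+|W_i|\log\zeta-d\log e-O(d/r).\tag{5}$$

For a set $U$ of blocks, let $Q_U$ be the distribution the plans would have if every cell were active only when $\xi\le p_u$. Forcing a cell to be active multiplies the probability of a compatible plan by $1/p_u=\theta_u/(\rho\tau)$. At most $d$ cells meet $D$, and each block of $U$ contains one. As $\theta_u\le1$ and $\rho\tau\le1$,
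$$\Pr[Z_i=Z\mid D]\le Q_U(Z)\,(\rho\tau)^{-d}\prod_{u\in U}\theta_u.\tag{6}$$

A cell of class $j$ with $n$ words satisfies
$$\zeta^n-1\le(n/\tau)e^{\sigma_j/\tau}\le(n/\tau)(1+4\sigma_j/\tau).$$
If $U$ satisfies (3), independence of the cells and (2) therefore give
$$\mathbb E_{Q_U}\,\zeta^{|W_i|}\le\exp\Big(\sum_j\ \sum_{u\in U\text{ of class }j}\omega_u(1+4\sigma_j/\tau)\Big)\le e^{d+O(d/r)}.$$
We also have
$$\sum_U\prod_{u\in U}\theta_u\le\exp\Big(\sum_u\theta_u\Big)\le e^{\rho\mu+\rho\tau B}=e^{d+O(d/r)}.$$

Let $X=\tau^d\zeta^{|W_i|}2^{-K(D|Z_i,Z_{i+1})}$ if (3) holds at stage $i$, and $X=0$ otherwise. The distribution of $Z_{i+1}$ given $(D,Z_i)$ depends only on $Z_i$, because $U$ tells which cells of a shifted class meet $D$. We may thus apply (6), sum over $D$ by Kraft's inequality, and then sum over $Z_{i+1}$ and $Z_i$. The result is
$$\mathbb EX\le\frac{e^{2d+O(d/r)}}{\rho^d\binom\mu d}\le e^{d+O(d/r)},$$
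since $\rho^d\binom\mu d\ge(1-\rho)^dd^d/d!=e^{d-o(d)}$. Markov's inequality gives (5).

*Height of the route.* Let $A$ lie on the chain from $A_i$ to $A_{i+1}$. It can be computed from $Z_i$, $Z_{i+1}$ and $o(d)$ further bits. The nodes with labels of their own are read off from the sets $U$. The remaining labels, with their transitions and acceptance, take a number of bits bounded in terms of $r$ and $T$. The stage and the position on the chain take $O(\log(d\ell))$ bits. So (5) also bounds $K(D|A)$ from below.

The binomial theorem gives $\binom md\le\tau^d\zeta^m$. By (4) and $\tau\log\zeta\le\log e$,
$$h(A)\le d\log\tau+|W_{i+1}|\log\zeta\le d\log\tau+|W_i|\log\zeta+O(d/r).$$
Consequently $\delta(D|A)\le d\log e+O(d/r)$.

Between $P(D)$ and $A_0$ we have $m\le d+O(d/r)$, so $\delta\le h\le d$ for large $r$. At stage $I$ all cells of blocks in $U$ are active, and $U$ can be given in $B=O(d/r)$ bits. Every automaton between $A_I$ and $T$ thus has complexity $O(d/r)$, and by Lemma 3.4(e) it has deficiency $O(d/r)$. For large $r$ the height is at most $(\log e+\varepsilon)d$.

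*The route is gradual.* For $i<I$ we have shown that $K(D|A_i)\ge d\log\tau_i-2d$. Also $K(D|A_i)\le d\log(e\,m(A_i)/d)+O(1)$. Hence $m(A_i)=\Omega(d\max(1,\tau_i))$. Summing (4) gives $m(A_{i+1})=O(d\max(1,\tau_i))$. Finally, $m(A_0)=O(d)$ and $m(A_I)\ge m(A_{I-1})=\Omega(\mu)$. Each merge therefore multiplies $m$ by at most a constant $R_T$.

All of this holds with high probability over $D$ and the numbers $\xi$. So for almost all $D$ a suitable choice of these numbers exists.

End of proof.

### 3.3 Targets that are not forked

By (1), a low route has to jump over the whole range of moderate generalization. We prepare such a jump by merges that hardly change $M(A)$.

Proof of part 3: Let $v\ne v'$ be words of the same type $q$, where $q$ can reach every closed component. Fix a large $k$. In this proof "bounded", $O(\cdot)$ and $\Omega(\cdot)$ refer to constants independent of $k$.

*Choice of nodes.* For each closed component $S$ fix a word that, read from any state of $S$, uses every transition of $S$. Let $g$ exceed the lengths of these words.

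For each state of each closed component choose $g^2$ words $z$ that lead from $q$ to that state. Each consists of a bounded word entering the component, then $k$ free letters, then a bounded word. Call the words $vz$ and $v'z$ *taps*. If the free letters are random, some tap is a prefix of another with probability $O(2^{-k})$. We fix them so that this does not happen. By Lemma 3.4(b) the taps are nodes, and $O(2^{-k}d)$ sample words pass through them.

Now treat each closed component $S$ as follows. Let $u_1,\dots,u_J$ be its *entries*, the minimal nodes with type in $S$. By Lemma 3.4(c,d) they have depth at most $0.1\ell$, and $J=o(d)$. Choose distinct sample words $x_0,\dots,x_{J-1}$ with types in $S$ that avoid all taps, such that $x_i$ passes through $u_i$ for $i\ge1$. This is possible because an entry above a tap has bounded depth and so carries $\Omega(d)$ sample words.

By Lemma 3.4(c), $x_0$ has a *stretch* of at most $g$ consecutive nodes, at depths in $[0.1\ell,0.2\ell]$, along which every transition of $S$ is used. On each $x_i$ choose a node $y_i$ at depth in $[0.8\ell,0.9\ell]$ with the same type as $u_{i+1}$. Lemma 3.4(c) also lets us prescribe a bounded number of letters after $y_i$. We use this to ensure that $u_{i+1}$, followed by the part of $x_i$ after $y_i$, passes through no tap.

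We define two kinds of *moves* $\alpha\to\beta$, each between nodes of equal type.

- The *long* moves are $y_i\to u_{i+1}$ for $0\le i<J$.
- For each pair $\nu,\nu'$ of nodes of equal type in the stretch, take an unused $z$ that leads from $q$ to this type. It gives the *short* moves $vz\to\nu$ and $v'z\to\nu'$.

*The prepared automaton.* No source $\alpha$ is a prefix of another source or of a destination $\beta$. Put $\varphi(\alpha w)=\beta w$ for each move and each node $\alpha w$, and let $\varphi$ fix all other nodes.

No image under $\varphi$ has a source as a prefix. For a long move, the image has length at most $0.3\ell$ and avoids the taps. For a short move, the image begins with $0.1\ell$ letters of $x_0$ and so avoids the taps. If it passed through some $y_i$, then $x_i$ would share $0.6\ell$ consecutive letters with a sample word through a tap, contrary to Lemma 3.4(a).

Identifying nodes with equal images therefore gives a deterministic automaton $A^*$, which has $T$ as a quotient. It is the tree of images, together with one *link* per move, from the parent of $\alpha$ to $\beta$.

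We count the words of $M(A^*)$. Each is determined by its sequence of links and its final state. There are at most $d$ accepting states. The long moves produce one below each entry, and we call these *shallow*. All others have depth at least $0.9\ell$.

Every link ends at depth at most $0.2\ell$. So from the root or the end of a link, at least $0.6\ell$ letters are needed to cross a long link or to reach an accepting state that is not shallow. A word of $M(A^*)$ can do this only once. Also, two short links cannot follow each other. This leaves three cases.

- The word uses no link. There are at most $d$ such words.
- It uses one short link and no other link. It then ends at a shallow state or at the image of a sample word through a tap. There are $O(2^{-k}d)$ such words.
- It uses one long link, with at most one short link before it and one after it, and ends at a shallow state. If no short link follows, the long link determines the final state. Otherwise the long link ends above a tap, which leaves $O(1)$ choices for it. There are $o(d)$ such words.

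Hence $m(A^*)\le d+O(2^{-k}d)$. For large $k$, the deficiency on the standard chain from $P(D)$ to $A^*$ is at most $h(A^*)\le\varepsilon d$.

*The jump.* Now merge $v$ with $v'$. This identifies $vz$ with $v'z$, and so it identifies every pair $\nu,\nu'$. Each stretch becomes a copy of its component $S$ with all transitions defined, and this copy absorbs every state reachable from it. It absorbs $y_0$, which is the state of $u_1$. It then absorbs everything below $u_1$, including $y_1$, which is the state of $u_2$, and so on. Thus it absorbs all nodes with type in $S$.

By Lemma 3.4(d) the resulting automaton has $O(d^{1-\gamma})$ states. It and all its quotients have complexity $o(d)$. By Lemma 3.4(e), the deficiency on the standard chain from there to $T$ is $o(d)$.

End of proof.

**Corollary 3.7** *Let $T$ be forked and $\varepsilon>0$. With high probability the following holds for every choice of model cost. Any route on which the MDL code never grows contains violations of the MDL-step-conditions with a total loss of at least $(\log e-\varepsilon)d$.*

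Proof: The deficiency starts at or below $0$ and reaches $(\log e-\varepsilon)d$. Each step that raises it is a violation.

End of proof.

### 3.4 Discussion

The lower bound uses only the first step at which $m$ exceeds $Cd$. It remains valid if splits are allowed, provided that every automaton visited is a quotient of $P(D)$ and has $T$ as a quotient. Using negative examples to veto merges only removes routes. For gradual sequences the end point is irrelevant, since (1) holds for all quotients: the loss occurs as soon as $m$ exceeds $Cd$.

For the ideal code we have $\Lambda_K(A)\ge K(D)+\delta(D|A)-O(1)$ and $\Lambda_K(P(D))=K(D)+O(1)$. On every route to a forked target, the ideal code must therefore itself climb by about $d\log e$ bits. The next section shows that a computable code can fall throughout, so that Corollary 3.7 is not vacuous.

The routes in parts 2 and 3 are built with knowledge of $T$. They show that the bounds are sharp, but they are not learning algorithms.

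## 4 A computable MDL code

Adriaans and Jacobs [2006, Section 5.1] charge a binary DFA with $n$ states
$$c(n)=n+2n\log n-\log((n-1)!)$$
bits. We use this formula for partial automata too, and put $\Lambda_c(A)=c(|A|)+h(A)$. Note that $c(n)-c(n-1)>\log n$.

**Theorem 4.1** *Let the target be the five-state DFA $E$ for $0\Sigma^*0\cup1\Sigma^*1$, and let $\varepsilon>0$. With high probability:*

1. *$E$ is the unique minimizer of $\Lambda_c$ among all DFAs that accept $D$.*
2. *There is a route on which every merge strictly decreases $\Lambda_c$.*
3. *Every such route contains violations with a total loss of at least $(\log e-\varepsilon)d$.*

Proof: Part 3 is Corollary 3.7.

*Part 1.* Suppose that $B$ has $n$ states and $\Lambda_c(B)\le\Lambda_c(E)$. It accepts $D$ with probability at most $2^{h(B)-h(E)}\le2^{c(5)-c(n)}$.

In a random partial transition table, a given state has an incoming transition with probability at most $1-e^{-2}$. These events are negatively associated (Dubhashi and Ranjan [1998]). Up to isomorphism, the number of $n$-state DFAs is therefore at most
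$$\frac{2^n(n+1)^{2n}(1-e^{-2})^{n-1}}{(n-1)!}\le e^2(1-e^{-2})^{n-1}2^{c(n)}.$$
The probability that some such $B$ with more than $n_0$ states accepts $D$ thus tends to $0$ as $n_0$ grows, uniformly in $d$ and $\ell$. It remains to exclude each fixed $B\ne E$.

By the arguments of Lemma 3.4, a regular language is either *thick*, with $\Omega(2^\ell)$ words of length at most $\ell$, or *thin*, with $O(\lambda^\ell)$ such words for some $\lambda<2$. If $L(E)\setminus L(B)$ is thick, then with high probability $B$ rejects a sample word. If it is thin and $L(B)\setminus L(E)$ is thick, then $h(B)-h(E)=\Omega(d)$. If both are thin, then $h(B)-h(E)=o(1)$, which forces $|B|\le5$.

In this last case, consider the empty word, the words beginning with $0$, and the words beginning with $1$. Their residual languages in $B$ agree up to thin sets with $L(E)$, $\Sigma^*0$ and $\Sigma^*1$ respectively. So the three kinds of words reach disjoint sets of states. Each of the last two sets contains an accepting and a rejecting state, both reached by thick sets of words. This accounts for five states and determines the transitions of these four. The only freedom left is to accept the empty word, $0$ or $1$, and each of these increases $h$. Hence $B=E$.

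*Part 2.* A merge that adds $\Delta$ words to a set $M(A)$ of size $m$ raises $h$ by at most
$$\Delta\log\Big(1+\frac d{m+1-d}\Big).\tag{7}$$
With high probability, each choice of a first letter and five last letters occurs in $\Omega(d)$ sample words of length $\ell$. Also, for each first letter, the sample words of length $\ell$ have $\Omega(d)$ different prefixes of length $\lceil\log d\rceil$. The reason is that each word drawn supplies a new such prefix with probability $\Omega(1)$ until $d/4$ have been seen.

The route has four phases. In the first three the automaton has $\Omega(d)$ states, so a merge shortens the code if it raises $h$ by $O(1)$.

First, for each sample word $0w110$ of length $\ell$, merge $0w1$ with $0w11$. By Lemma 3.4(a) this adds only the word $0w10$. It costs at most $\log(d+1)$ bits and saves more, since there are still at least $d\ell/2$ states. Afterwards $m-d=\Omega(d)$.

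Second, for each letter $a$ take a sample word of length $\ell$ that begins with $a$ and ends in $aa\bar a\bar aa$, where $\bar a=1-a$. Merge its last five nodes according to type. This creates copies of both closed components of $E$ and adds $O(1)$ words. By (7), each merge costs $O(1)$ bits.

Third, for $j=0,1,\dots,\ell-\lceil\log d\rceil$, merge the nodes of depth $\ell-j$ one by one into these copies, skipping those already there. Each merge in round $j$ adds $O(2^j)$ words. For $j\ge2$, the previous round has placed $\Omega(d)$ nodes in the copies, each with at least $2^{j-1}-1$ accepted continuations. Together with $m-d=\Omega(d)$, this gives $m-d=\Omega(d2^j)$ in every round. Again each merge costs $O(1)$ bits.

Now $m=\Omega(2^\ell)$. Finally, merge node $0$ into its copy, and then node $1$. Each of these two merges raises $h$ by $O(d)$ and removes $\Omega(d)$ states, which saves $\Omega(d\log d)$ bits. The result is $E$.

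End of proof.

### 4.1 The loss in a single merge

A merge $A\to A'$ on $n$ states is specified by $2\log n+O(1)$ bits, so
$$\delta(D|A')-\delta(D|A)\le h(A')-h(A)+2\log n+O(1).\tag{8}$$
If it preserves the language, its loss is at most logarithmic. In general the loss can be almost the whole description length of the automaton, even for the ideal code.

**Proposition 4.2** *For each of $\Lambda_K$ and $\Lambda_c$, the largest loss of a violating merge on an $n$-state DFA, over all $d$, $\ell$ and $D$, is $n\log n\pm O(n)$.*

Proof: In a violation, $h(A')-h(A)$ is at most the model cost of $A$. We have $c(n)=n\log n+O(n)$. Also $K(A)\le n\log n+O(n)$, since a spanning tree takes $O(n)$ bits and at most $n+1$ transitions remain. Now (8) gives the upper bound.

For the lower bound take the states $0,\dots,n-1$, all accepting except the start state $0$. The letter $0$ leads from $i$ to $i+1$ for $i<n-1$, and state $n-1$ loops on both letters. The letter $1$ is undefined at state $0$, and leads from the states $1,\dots,n-2$ to arbitrary nonzero states. This gives $(n-1)^{n-2}$ different automata for $0\Sigma^*$.

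Let $\ell=n$ and $d=\lfloor n\log n\rfloor-n$. Choose one of these automata $A$ with $K(A)\ge n\log n-O(\log n)$, and choose $D\subseteq M(A)$ with $K(D|A)\ge h(A)$. Merging $0$ with $n-1$ gives the one-state automaton $A'$ for $\Sigma^*$, and $h(A')-h(A)=d+o(1)$. Both codes shrink by at least $n-O(\log n)$. But $\delta(D|A)\le0$, while $K(D|A')\le h(A)+O(1)$ gives $\delta(D|A')\ge d-O(1)$.

End of proof.

## 5 Conclusions and further work

The divergence of code length and fit found by Adriaans and Jacobs occurs for almost all samples of a five-state automaton, and no descent from the prefix tree to the optimum avoids it. The unavoidable loss is asymptotically $\log e$ bits per example for forked targets. For the other targets it can be avoided, but only by a merge that multiplies the number of accepted words by an unbounded factor.

Our results concern the data-to-model code $\log\binom md$. The code of Adriaans and Jacobs that indexes the sample separately at each state is not covered. Other open cases are targets of density zero, targets that grow with the sample, and short words with $\ell=O(\log d)$.
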